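# On the Global Complexity of Riemannian Trust Regions over Positive Definite Matrices with the Bures-Wasserstein Geometry

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we study the Riemannian trust region method on symmetric positive definite (SPD) matrices. Han, Mishra, Jawanpuria and Gao proved that it converges quadratically near a non-degenerate minimizer $X^*$. Their constant is polynomial in the condition number $\kappa(X^*)$, under both the Bures-Wasserstein (BW) and the Affine-Invariant (AI) geometry. For smooth costs that are convex in the Euclidean sense, we prove global bounds under the BW geometry, from every SPD initialization. The optimality gap falls below $\epsilon$ in $O(1/\epsilon)$ iterations, and in $O(\log(1/\epsilon))$ iterations under quadratic growth. These bounds do not involve $\kappa(X^*)$ and allow singular minimizers. For an SPD minimizer, relative accuracy $\tau$ takes $O(\log\kappa(X^*)+\log\log(1/\tau))$ iterations, and the first logarithm is necessary. Under the AI geometry, the same method can need $\Omega(\kappa(X^*)^{1/3})$ iterations on a $2\times2$ least squares problem. The two geometries are therefore exponentially separated.

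## 1 Introduction

Covariance estimation, metric learning and matrix equations all lead to minimizing a function $f$ over the set $\mathbb S^n_{++}$ of SPD matrices. The solution is often ill-conditioned or singular. Riemannian algorithms handle the constraint by choosing a metric on $\mathbb S^n_{++}$, and their speed on such problems depends on that choice.

Han et al. [1] compared the BW and AI metrics through the condition number $\kappa^*$ of the Riemannian Hessian at a non-degenerate minimizer $X^*$. If the Euclidean Hessian is well-conditioned, $\kappa^*$ has order $\kappa(X^*)$ under BW and $\kappa(X^*)^2$ under AI. Their Theorem 1 gives steepest descent a local rate of the form $1-c/\kappa^*$. Their Theorem 2 treats the Riemannian trust region (RTR) method, the main algorithm of their study, and states that locally
$$d(X_{t+1},X^*)\le C_f\,(\kappa^*)^2\,d^2(X_t,X^*).$$
The neighbourhood in these theorems shrinks with $\lambda_{\min}(X^*)$, and the time needed to reach it is not bounded. Later works change the metric to improve $\kappa^*$ [2, 3, 4]. In particular, the Alpha-Procrustes metric with $\alpha=1$ gives local rates free of $\kappa(X^*)$ [3].

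Global bounds for RTR are known in more general settings. Approximate second-order points are found in $O(\epsilon^{-3})$ iterations [6], which yields optimality gaps for factorized semidefinite programs [7]. For strict saddle functions, Goyens and Royer [8] remove the polynomial dependence on the accuracy. Their bound is polynomial in the inverses of the landscape parameters, and under BW one of these parameters is $O(\lambda_{\min}(X^*))$. For factorized problems, local linear rates independent of the solution's conditioning have been obtained with purpose-built damped preconditioners [9, 10]. Euclidean methods that project onto the cone also have such rates.

In this work, we improve Theorem 2 of [1] for convex costs, keeping the BW metric, the quadratic model and the standard radius update. We make the following contributions.

- We prove global sublinear and linear rates for RTR under BW that involve no smallest eigenvalue of the solution or of any iterate (Theorem 1).
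- For an SPD minimizer, we bound the whole run, including the quadratic phase, with only a logarithmic dependence on $\kappa(X^*)$ (Theorem 2).
- With a randomized Krylov inner solver, the number of Hessian-vector products scales as $\sqrt{\kappa(X^*)}$ up to logarithms (Corollary 1).
- We give lower bounds for the BW rates (Proposition 1) and a polynomial lower bound under AI (Theorem 3).

## 2 Preliminaries

We write $\mathbb S^n$ and $\mathbb S^n_+$ for the symmetric and the positive semidefinite matrices, and $\langle A,B\rangle=\mathrm{tr}(AB)$. The spectral, Frobenius and nuclear norms are $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_*$. A norm without a subscript is the Riemannian norm. The letter $C$ denotes absolute constants. For a convex $f$, we set
$$G=\nabla f(X),\qquad |E|_X=\langle\nabla^2f(X)[E],E\rangle^{1/2}.$$

**Table 1.** The two geometries at $X=FF^\top$ [1, 11]. The matrices $Z$ and $S$ are symmetric.

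| | Affine-Invariant | Bures-Wasserstein |
|---|---|---|
| Tangent vector $U$ | $FZF^\top$ | $SX+XS$ |
| Squared norm of $U$ | $\mathrm{tr}(Z^2)$ | $\mathrm{tr}(SXS)$ |
| $\mathrm{Exp}_X(U)$ | $Fe^ZF^\top$ | $(I+S)X(I+S)$ |
| Quadratic term $B(U)$ of $\mathrm{Exp}_X(U)$ | $\frac12FZ^2F^\top$ | $SXS$ |

**The quadratic model.** The RTR model is the second-order Taylor polynomial of $f\circ\mathrm{Exp}_X$. Its predicted decrease, and the best such decrease within radius $r$, are
$$p(U)=-\langle G,U+B(U)\rangle-\tfrac12|U|_X^2,\qquad P(r)=\max_{\|U\|\le r}p(U).\tag{1}$$

**Riemannian trust region.** We use the method of [5], with parameters $0<\Delta_0\le\bar\Delta$ and $\rho'\in(0,1/4)$. Iteration $t$ chooses $U_t$ with $\|U_t\|\le\Delta_t$ and computes
$$X^+=\mathrm{Exp}_{X_t}(U_t),\qquad p_t=p(U_t),\qquad \rho_t=\frac{f(X_t)-f(X^+)}{p_t}.$$
It sets $X_{t+1}=X^+$ if $\rho_t>\rho'$, and $X_{t+1}=X_t$ otherwise. The next radius is
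$$\Delta_{t+1}=\begin{cases}\Delta_t/4&\text{if }\rho_t<1/4,\\ \min\{2\Delta_t,\bar\Delta\}&\text{if }\rho_t>3/4\text{ and }\|U_t\|=\Delta_t,\\ \Delta_t&\text{otherwise.}\end{cases}$$
The method stops if it reaches a minimizer. We call it *exact* if $U_t$ maximizes $p$ over the trust region, as in [8, 17].

The BW manifold is incomplete, so one convention is needed. We use the formula in Table 1 for every $U$. In the exceptional case that $X^+$ is singular, we add to it a positive multiple of $I$ small enough to raise $f$ by at most $p_t/20$.

## 3 Comparing BW with AI for trust region methods

We first show that the BW model remains reliable arbitrarily close to the boundary of the cone. We then derive convergence rates and lower bounds, and finish with cost functions to which the results apply. Proofs are in the supplementary material.

**A key observation.** Under BW, the quadratic term of the exponential map satisfies $\|B(U)\|_*=\|U\|^2$. Moreover, the trust region of radius $r$ reaches every $Y\succeq0$ with $\|Y-X\|_*\le r^2$. Neither fact depends on the spectrum of $X$. Thus the model can move a Euclidean distance $r^2$ towards a minimizer, and the bending of a geodesic is of the same order. The AI geometry has no uniform analogue of the second fact.

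### 3.1 Accuracy of the quadratic model

Fix any $X_0\in\mathbb S^n_{++}$ that is not a minimizer, and let $\Omega=\{X\succeq0:f(X)\le f(X_0)\}$.

**Assumption 1.** (a) The function $f$ is $C^2$ on a neighbourhood of $\mathbb S^n_+$ and convex on $\mathbb S^n_+$, and $\mathrm{tr}\,X\le R$ on $\Omega$. (b) There are $L>0$ and $N\ge0$ such that, for all $X,Y\succeq0$ of trace at most $4R$ and all $E\in\mathbb S^n$,
$$|E|_X\le\sqrt L\,\|E\|_*,\qquad \big||E|_X-|E|_Y\big|\le N\|X-Y\|_*\|E\|_*.$$

Part (b) is a mild smoothness condition (Section 3.4). Let $f^*$ and $\mathcal X^*$ be the minimum value and the set of minimizers over $\mathbb S^n_+$. Let $\mu\ge0$ satisfy the quadratic growth condition
$$f(X)-f^*\ge\frac\mu2\min_{X^*\in\mathcal X^*}\|X-X^*\|_*^2\qquad(X\in\Omega).\tag{2}$$
The value $\mu=0$ is allowed. Define
$$\bar L=(\sqrt L+4NR)^2,\qquad\chi=\bar L/\mu\in(0,\infty].$$
The number $\chi$ is a Euclidean condition number of the cost. For $\delta>0$, put
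$$D(\delta)=\min\Big\{2R,\sqrt{2\delta/\mu}\Big\},\qquad r(\delta)^2=\min\Big\{\frac{D(\delta)}2,\frac{\delta}{1024\,\bar L\,D(\delta)}\Big\}.$$
We write $\delta_t=f(X_t)-f^*$ and $r_t=r(\delta_t)$, and $P_t$ for the function $P$ at $X_t$.

**Assumption 2.** We have $\bar\Delta\ge\sqrt R$, where $\bar\Delta=\infty$ is allowed. The steps satisfy
$$p_t\ge\tfrac12P_t(\min\{\Delta_t,r_t\}),\qquad\text{and}\qquad p_t\ge\tfrac12P_t(r_t)\ \text{ if }\|U_t\|<\Delta_t.\tag{3}$$

The algorithm does not need to know $r_t$. Exact steps satisfy (3), because an interior maximizer of a quadratic is a global maximizer. So does any step on the boundary that attains half of the optimal predicted decrease.

The next three lemmas concern the BW geometry under Assumption 1, with $X\in\Omega\cap\mathbb S^n_{++}$.

**Lemma 1.** If $Y\succeq0$ and $\|Y-X\|_*\le r^2$, then $P(r)\ge\langle G,X-Y\rangle-2Lr^4$.

This follows from the Powers–Størmer inequality [12]. A related Frobenius estimate is used for landscape analysis in [16]. Comparing a step with the preimage of a Euclidean segment is a known device for reparameterized convex problems [13, 14]. There the inverse parameterization is Lipschitz, which fails here near singular matrices.

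**Lemma 2.** Suppose $\|U\|\le\Delta\le\sqrt R$ and $p(U)\ge P(\Delta)/2$. Then
$$|U|_X^2\le16\,p(U)+4L\Delta^4,\tag{4}$$
$$f(X)-f(\mathrm{Exp}_X(U))\ge p(U)-\sqrt{\bar L}\,\Delta^2|U|_X-\tfrac12\bar L\Delta^4.\tag{5}$$

This lemma is the source of the improvement. The usual analysis bounds the model error by $O(\Delta^3)$, so it can certify a step only when $p(U)\gtrsim\Delta^3$. For nearly optimal steps, (4) and (5) show that $p(U)\gtrsim\bar L\Delta^4$ suffices.

**Lemma 3.** For $0<r\le r_t$, we have $P_t(r)\ge(1-2^{-9})\,\delta_tr^2/D(\delta_t)$. If (3) holds and $\Delta_t\le r_t$, then $\rho_t>3/4$.

### 3.2 Convergence analysis

Let $T_0=|\log_2(\Delta_0/r_0)|$, which accounts for the choice of the initial radius.

**Theorem 1 (Global convergence of Riemannian trust region).** Under Assumptions 1 and 2, let $0<\epsilon<\delta_0$. RTR with the BW geometry satisfies $f(X_t)-f^*\le\epsilon$ for all
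$$t\ge C\left[T_0+\log\frac{2\delta_0}\epsilon+\min\Big\{\frac{\bar LR^2}\epsilon,\ \chi\log\frac{2\delta_0}\epsilon\Big\}\right].\tag{6}$$

The minimizers may be singular or non-unique, and $X_0$ may be arbitrarily close to singular. Geodesic convexity is not required. The first term in the minimum has the form of the Frank–Wolfe bound [15].

For the rest of this subsection, suppose that $\mu>0$ and $\mathcal X^*=\{X^*\}$ with $X^*\succ0$. This is the non-degenerate setting of [1]. Write $\sigma=\lambda_{\min}(X^*)$.

**Lemma 4.** Under Assumption 1, let $X\in\Omega$ have gap $\delta=f(X)-f^*>0$, and suppose $\eta:=\sqrt{2\bar L\delta}/(\mu\sigma)\le1/100$. Then $X\succ0$, and all eigenvalues of the BW Hessian at $X$ are at least $\mu\sigma$. The Newton step $U$ satisfies $\mathrm{Exp}_X(U)\succ0$ and
$$\|U\|^2\le\frac{2\delta}{\mu\sigma},\qquad p(U)\le1.2\,\delta,\qquad f(\mathrm{Exp}_X(U))-f^*\le26\eta^2\delta.$$

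**Theorem 2 (Logarithmic dependence on the condition number).** Under Assumption 1, let $\bar\Delta\ge\sqrt R$, $\tau\in(0,1/4)$ and $\omega=1+\|X_0-X^*\|_*/\|X^*\|_2$. Exact RTR with the BW geometry satisfies $\|X_t-X^*\|_*\le\tau\sigma$, and hence $(1-\tau)X^*\preceq X_t\preceq(1+\tau)X^*$, for all
$$t\ge C\Big[T_0+\chi\log\big(2\chi\,\omega\,\kappa(X^*)\big)+\log\log\frac1\tau\Big].$$

These theorems count outer iterations. To count inner work, let $\mathcal K_t$ be the sum of two order-$k$ Krylov spaces of $\mathrm{Hess}f(X_t)$. One is generated by $\mathrm{grad}f(X_t)$ and the other by a fresh, uniformly random unit tangent vector, as in [18].

**Corollary 1.** Under Assumption 1, let $\bar\Delta\ge\sqrt R$ and $\zeta\in(0,1)$, and let $T$ be the right side of (6), rounded up. Let $U_t$ maximize $p$ over the part of the BW trust region lying in $\mathcal K_t$, where
$$k\ge C\chi\sqrt{R/\sigma}\,\log(4nT/\zeta).$$
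Then $\delta_T\le\epsilon$ with probability at least $1-\zeta$, and at most $2kT$ Hessian-vector products are used.

With $\chi$ and $R/\|X^*\|_2$ fixed, this cost scales as $\sqrt{\kappa(X^*)}$ up to logarithms. The steepest descent bound in [1, Theorem 1] scales as $\kappa(X^*)$ and is local.

### 3.3 Lower bounds under the two geometries

Here $f(X)=\frac12\|X-X^*\|_F^2$. We may take $L=1$, $N=0$ and $\mu=1/n$, so $\chi=n$.

**Proposition 1.** Consider exact RTR under BW, with any sequence of radii.

(a) Let $n\ge2$, $X^*=\mathrm{diag}(2-i/n)_{i=1}^n$ and $X_0=(5n)^{-2n}I$. Then $\delta_t>n/8\ge\delta_0/16$ for all $t\le n/2$.

(b) Let $K>2$, $X^*=\mathrm{diag}(1,1/K)$ and $X_0=I$. Then $\|X_t-X^*\|_*\le\lambda_{\min}(X^*)$ requires $t\ge\log(K/2)/\log(9/4)$.

In (a), take $R=4n$, $\epsilon=n/8$ and $\Delta_0=r_0$. Both terms of the minimum in (6) then have order $n$, so (6) is attained up to an absolute constant. Part (b) shows that $\log\kappa(X^*)$ cannot be removed from Theorem 2.

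**Theorem 3 (Separation of the AI and BW geometries).** There are absolute constants $c_0,K_0>0$ with the following property. For $K\ge K_0$, let
$$X^*=\begin{pmatrix}1&c\\c&1\end{pmatrix},\quad c=\frac{K-1}{K+1},\qquad X_0=\begin{pmatrix}1&0\\0&1/K\end{pmatrix},$$
so that $\kappa(X^*)=\kappa(X_0)=K$. There is $\Delta_0\in(1/4,1]$ such that, for all $\bar\Delta\ge3$ and $\rho'\in(0,1/4)$, exact RTR behaves as follows.

- Under AI, $f(X_t)-f^*\ge1$ for all $t\le c_0K^{1/3}$.
- Under BW, for $\tau\in(0,1/4)$, we have $\|X_t-X^*\|_*\le\tau\lambda_{\min}(X^*)$ for all $t\ge C(\log K+\log\log(1/\tau))$.

### 3.4 Cost functions of interest

In both cases below, we assume that $\Omega$ is bounded.

**Case 1 (Convex quadratic costs).** If the Euclidean Hessian is a constant operator $H\succeq0$, we may take $L=\lambda_{\max}(H)$, $N=0$ and $\mu=\lambda_{\min}(H)/n$. This gives $\chi=n\kappa(H)$. The weighted least squares, Lyapunov and trace regression problems of [1] are of this type. For the Lyapunov cost $\mathrm{tr}(XAX)-\mathrm{tr}(XQ)$ with $A\succ0$, Theorem 1 gives a global linear rate with $\chi=n\kappa(A)$. This includes the low-rank solutions tested in [1], to which the theorems there do not apply.

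**Case 2 (Smooth convex costs).** Suppose $f$ is $C^4$ and convex on a neighbourhood of $\mathbb S^n_+$. By Glaeser's inequality [19], the square root of a non-negative $C^2$ function is locally Lipschitz, with a constant controlled by local $C^2$ bounds. Applying this to $X\mapsto|E|_X^2$, uniformly over $\|E\|_*=1$, gives Assumption 1(b). An example is logistic metric learning with squared Mahalanobis distances.

## 4 Conclusion and discussion

For smooth convex costs, the BW trust region method converges globally at a rate governed by the Euclidean conditioning of the cost. The conditioning of the solution enters the outer iteration count only through a logarithm. Under the AI geometry, the count can be polynomial.

Our results have several limits. Unlike the local theorems of [1], they require Euclidean convexity. They do not cover log-det costs, whose Hessian is unbounded. Truncated conjugate gradients need not satisfy (3), and we make no claim for that inner solver or for steepest descent. The AI lower bound uses an ill-conditioned initial point. Finally, Proposition 1 shows that $\chi$ and $\log\kappa(X^*)$ are each necessary, but we do not know whether their product is.

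# Supplementary

## A Proofs for Section 3.1: Accuracy of the quadratic model

**Proof of Lemma 1.** The Powers–Størmer inequality [12] states that $\|X^{1/2}-Y^{1/2}\|_F^2\le\|X-Y\|_*$ for $X,Y\succeq0$. Set
$$S=X^{-1/2}(X^{1/2}YX^{1/2})^{1/2}X^{-1/2}-I,\qquad U=SX+XS.$$
Then $(I+S)X(I+S)=Y$, so $U+B(U)=Y-X$. Also,
$$\|U\|^2=\mathrm{tr}\,X+\mathrm{tr}\,Y-2\|Y^{1/2}X^{1/2}\|_*\le\|X^{1/2}-Y^{1/2}\|_F^2\le r^2.$$
Hence $\|U\|_*\le\|Y-X\|_*+\|B(U)\|_*\le2r^2$ and $|U|_X^2\le4Lr^4$. Substituting $U$ in (1) proves the claim. ∎

**Proof of Lemma 2.** Write $B=B(U)$. Since $B(U/2)=B/4$, equation (1) gives
$$\langle G,B\rangle+\tfrac12|U|_X^2=4p(U/2)-2p(U)\le4P(\Delta)-2p(U)\le6p(U).$$
We have $B\succeq0$ and $\|B\|_*\le\Delta^2$. Lemma 1 therefore applies to $Y=X+B$ and gives
$$-\langle G,B\rangle\le P(\Delta)+2L\Delta^4\le2p(U)+2L\Delta^4.$$
Adding the two inequalities proves (4).

Let $E=U+B$. Since $\|U\|_*\le2\|SX^{1/2}\|_F\|X^{1/2}\|_F\le2\sqrt R\Delta$, we have $\|E\|_*\le3\sqrt R\Delta\le3R$. The segment from $X$ to $X+E$ thus consists of positive semidefinite matrices of trace at most $4R$. By Assumption 1,
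$$\begin{aligned}f(X+E)-f(X)-\langle G,E\rangle&\le\int_0^1(1-s)\big(|E|_X+sN\|E\|_*^2\big)^2ds\\&=\tfrac12|E|_X^2+\tfrac13N|E|_X\|E\|_*^2+\tfrac1{12}N^2\|E\|_*^4\\&\le\tfrac12\big(|E|_X+N\|E\|_*^2/\sqrt6\big)^2\\&\le\tfrac12\big(|U|_X+\sqrt{\bar L}\Delta^2\big)^2.\end{aligned}$$
The last step uses $|B|_X\le\sqrt L\Delta^2$ and $9/\sqrt6<4$. Substituting $\langle G,E\rangle=-p(U)-\frac12|U|_X^2$ proves (5). ∎

**Proof of Lemma 3.** Let $D=D(\delta_t)$, and let $X^*$ be a minimizer nearest to $X_t$ in nuclear norm. The trace bound and (2) give $\|X^*-X_t\|_*\le D$. Put $s=r^2/D\le1/2$ and $Y=X_t+s(X^*-X_t)$. Then $Y\succeq0$ and $\|Y-X_t\|_*\le r^2$. Convexity gives $\langle G,X_t-Y\rangle\ge s\delta_t$. Since $\delta_t/D\ge1024\bar Lr^2$, Lemma 1 yields
$$P_t(r)\ge\frac{\delta_tr^2}D-2Lr^4\ge(1-2^{-9})\frac{\delta_tr^2}D\ge1022\,\bar Lr^4.$$
In particular, (3) implies $p_t>0$ whenever $\delta_t>0$. So the method is well-defined and stays in $\Omega$.

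Now suppose $\Delta_t\le r_t$. Then $\Delta_t\le\sqrt R$ and $p_t\ge P_t(\Delta_t)/2$, so $\xi^2:=\bar L\Delta_t^4/p_t\le1/511$. Lemma 2, together with the convention for singular trial points, gives
$$1-\rho_t\le\xi\sqrt{16+4\xi^2}+\frac{\xi^2}2+\frac1{20}<\frac15+\frac1{20}=\frac14.\qquad∎$$

## B Proofs for Section 3.2: Convergence analysis

**Proof of Theorem 1.** By definition, $r(\delta)$ is non-decreasing, $r(\delta)^2/\delta$ is non-increasing, and $r(\delta)\le\sqrt R$. Hence $r_t$ is non-increasing in $t$, and $r(\epsilon)\ge r_0\sqrt{\epsilon/\delta_0}$.

Suppose $\delta_t>\epsilon$ for all $t<T$. We divide these iterations into three types:

- *shrinking*, if $\rho_t<1/4$;
- *warm-up*, if $\|U_t\|=\Delta_t\le r_t/4$;
- *productive*, otherwise.

The first two types are disjoint by Lemma 3. Denote the three counts by $n_s$, $n_w$ and $n_p$.

*Warm-up iterations.* By Lemma 3, the radius shrinks only if $\Delta_t>r_t$. Therefore, once $\Delta_t>r_t/4$ holds, it holds at all later times. So all warm-up iterations precede all shrinking ones. Each warm-up iteration doubles the radius, because $\rho_t>3/4$ and $2\Delta_t\le\bar\Delta$. At the $j$-th one, $2^{j-1}\Delta_0\le r_0/4$. Thus $n_w\le T_0$.

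*Productive iterations.* Such a step is accepted, and either $\Delta_t>r_t/4$ or $\|U_t\|<\Delta_t$. In both cases, (3) gives $p_t\ge P_t(r_t/4)/2$. By Lemma 3,
$$\delta_t-\delta_{t+1}\ge\frac{p_t}4\ge\frac{\delta_tr_t^2}{256\,D(\delta_t)}=\frac1{256}\min\Big\{\frac{\delta_t}2,\frac{\delta_t^2}{1024\,\bar LD(\delta_t)^2}\Big\}.$$
The iterations with $\delta_t\in(a,2a]$ decrease the gap by at most $2a$ in total. Since $D(2a)^2=4\min\{R^2,a/\mu\}$, at most $C(1+\min\{\bar LR^2/a,\chi\})$ of them are productive. Summing over $a=2^j\epsilon<\delta_0$ with $j\ge0$ gives
$$n_p\le C\Big[\log\frac{2\delta_0}\epsilon+\min\Big\{\frac{\bar LR^2}\epsilon,\chi\log\frac{2\delta_0}\epsilon\Big\}\Big].$$

*Shrinking iterations.* At the last such iteration $t$, if there is one,
$$r_0\sqrt{\epsilon/\delta_0}\le r_t<\Delta_t\le\Delta_0\,2^{n_w+n_p}4^{1-n_s}.$$
Hence $2(n_s-1)\le n_w+n_p+T_0+\frac12\log_2(\delta_0/\epsilon)$. Adding the three counts bounds $T$ and proves the theorem. ∎

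**Proof of Lemma 4.** Write $|\cdot|=|\cdot|_{X^*}$, with inner product $(\cdot,\cdot)$. The point $X^*$ is interior to $\Omega$, so $\nabla f(X^*)=0$, and (2) gives $|E|^2\ge\mu\|E\|_*^2$. In particular, $\chi\ge1$.

Let $\mathcal B$ be the nuclear norm ball around $X^*$ of radius $D=\sqrt{2\delta/\mu}=\eta\sigma/\sqrt\chi$. It contains $X$. Every $Y\in\mathcal B$ satisfies $Y\succeq\frac\sigma2I$ and $\mathrm{tr}\,Y\le4R$. Since $R\ge\sigma$, we have $ND\le\sqrt{\bar L}D/(4\sigma)=\eta\sqrt\mu/4$. Therefore
$$\big||E|_Y^2-|E|^2\big|\le\eta|E|^2\qquad(Y\in\mathcal B).\tag{7}$$
We will use the fact that a symmetric bilinear form bounded in absolute value by $a|V|^2$ on the diagonal is bounded by $a|V||V'|$ at $(V,V')$.

Let $W=X^*-X$. Integrating (7) along the segment from $X^*$ to $X$ gives
$$|W|^2\le\frac{2\delta}{1-\eta},\qquad\big|\langle G,V\rangle+(W,V)\big|\le\eta|W||V|\quad\text{for all }V.\tag{8}$$
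In an eigenbasis of $X$, with eigenvalues $\lambda_i\ge\sigma/2$,
$$\|B(V)\|_*=\|V\|^2=\sum_{i,j}\frac{V_{ij}^2}{2(\lambda_i+\lambda_j)}\le\frac{|V|^2}{2\mu\sigma}.\tag{9}$$
Combining (8) and (9), we obtain
$$|W|\,|B(V)|\le\frac{\eta}{2\sqrt{1-\eta}}|V|^2,\qquad|\langle G,B(V)\rangle|\le\eta|V|^2.\tag{10}$$
By (7) and (10), the Riemannian Hessian form $\mathcal H(V,V)=|V|_X^2+2\langle G,B(V)\rangle$ differs from $|V|^2$ by at most $3\eta|V|^2$. By (9), it is at least $\mu\sigma\|V\|^2$.

The Newton step satisfies $\mathcal H(U,V)=-\langle G,V\rangle$ for all $V$. With (8), this gives $|U-W|\le3\eta|U|+\eta|W|$. Thus
$$|U|\le1.05|W|,\qquad|U-W|\le4.15\eta|W|.$$
The bounds on $\|U\|^2$ and on $p(U)=\frac12\mathcal H(U,U)$ now follow from (8) and (9).

By (10), $|B(U)|\le0.56\eta|W|$. So $X^+=X+U+B(U)$ satisfies $|X^+-X^*|\le5\eta|W|$, which also shows $X^+\in\mathcal B$. Finally, (7) and (8) give
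$$f(X^+)-f^*\le\frac{1+\eta}2\,25\eta^2|W|^2\le26\eta^2\delta.\qquad∎$$

**Proof of Theorem 2.** Put $\epsilon_*=2^{-31}\mu\sigma^2/\chi^2$. Since $\delta_0\le\frac L2\|X_0-X^*\|_*^2$, we have $\delta_0/\epsilon_*\le2^{30}\chi^3\omega^2\kappa(X^*)^2$. By Theorem 1, $\delta_t\le\epsilon_*$ after $C[T_0+\chi\log(2\chi\omega\kappa(X^*))]$ iterations.

From then on, $D=D(\delta_t)=\sqrt{2\delta_t/\mu}\le2^{-15}\sigma/\chi$. Hence $\eta\le2^{-15}$ and $r_t^2=D/(2048\chi)$. By Lemma 4, the model is strictly convex, and the Newton step has squared length at most $D^2/\sigma\le r_t^2/16$.

If the iteration is not a warm-up, then either $\Delta_t>r_t/4$ or the exact step is interior. In both cases, $U_t$ is the Newton step. Lemma 4 gives $\rho_t\ge(1-26\eta^2)/1.2>3/4$, so the step is accepted. It also shows that
$$y_t:=\frac{52\chi\delta_t}{\mu\sigma^2}\le\frac12\qquad\text{satisfies}\qquad y_{t+1}\le y_t^2.$$
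The whole run contains at most $T_0$ warm-up iterations, and they do not increase $y_t$. By (2), $\|X_t-X^*\|_*^2\le y_t\sigma^2$. So $\lceil\log_2(2\log_2(1/\tau))\rceil$ Newton steps suffice. ∎

**Proof of Corollary 1.** On $\Omega\cap\mathbb S^n_{++}$, we have $\|G\|_2\le L\|X-X^*\|_*\le2LR$ and $|V|_X^2\le4LR\|V\|^2$. The Riemannian Hessian therefore has norm at most $\beta=8LR$.

Let $\widehat P_t(r)$ be the maximum in (1) restricted to $\mathcal K_t$. We use two results of Carmon and Duchi [18, Corollary 2 and Theorem 1].

- For each fixed $r$, with probability at least $1-\zeta'$,
$$P_t(r)-\widehat P_t(r)\le C\beta r^2k^{-2}\log^2(2n/\zeta').$$
- If the Hessian has smallest eigenvalue at least $\alpha>0$, then for every $r$,
$$P_t(r)-\widehat P_t(r)\le36\,P_t(r)\,e^{-4k\sqrt{\alpha/\beta}}.$$

If $\delta_t>\epsilon_*$, Lemma 3 gives $P_t(r)\ge2^{-17}\mu\sigma r^2/\chi$ for $r\le r_t$, and we apply the first result with $\zeta'=\zeta/(2T)$. If $\delta_t\le\epsilon_*$, Lemma 4 lets us apply the second with $\alpha=\mu\sigma$. In either case, the choice of $k$ gives $\widehat P_t(r)\ge P_t(r)/2$ at both $r=\min\{\Delta_t,r_t\}$ and $r=r_t$, except with conditional probability $\zeta/T$.

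An interior maximizer maximizes $p$ over all of $\mathcal K_t$, so these two inequalities imply (3). A union bound over $t<T$ and the proof of Theorem 1 complete the argument. ∎

## C Proofs for Section 3.3: Lower bounds

We use the standard optimality conditions for an exact step [17]. There is a multiplier $\nu\ge0$ for which the Lagrangian is stationary and has positive semidefinite Hessian. If $\nu>0$, the step lies on the boundary.

**Proof of Proposition 1.** Let $X=\mathrm{diag}(x_i)\succ0$ and $X^*=\mathrm{diag}(a_i)$. Define
$$g_i=x_i-a_i,\qquad h_i=3x_i-a_i,\qquad h_{ij}=\frac{h_ix_j+h_jx_i+(x_i-x_j)^2}{x_i+x_j}.$$
Expanding (1) gives
$$-p(U)+\nu\|U\|^2=\sum_ix_i\big(2g_iS_{ii}+(h_i+\nu)S_{ii}^2\big)+\sum_{i<j}(x_i+x_j)(h_{ij}+\nu)S_{ij}^2.$$
So $h_i+\nu\ge0$ and $(h_i+\nu)S_{ii}=-g_i$. If $h_i+\nu=0$, then $g_i=0$ and $h_i=2x_i>0$, a contradiction. Hence $h_i+\nu>0$.

As $h_{ij}\ge\min\{h_i,h_j\}$, stationarity forces $S_{ij}=0$ for $i\ne j$. Moreover, $1+S_{ii}=(2x_i+\nu)/(h_i+\nu)>0$. The trial point is thus diagonal and positive definite, with entries
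$$x_i^+=x_i\Big(1-\frac{g_i}{h_i+\nu}\Big)^2.$$

(a) We claim that, at time $t\le n-1$, $x_j\le(5n)^{2t-2n}$ for all $j>t$. This holds at $t=0$. If it holds at time $t$, then $\nu>-h_{t+1}\ge a_{t+1}-1/(2n)$. For $j>t+1$, we get $h_j+\nu\ge1/(2n)$ and $|g_j|\le2$. Hence $x_j^+\le(5n)^2x_j$. The claim follows whether or not the step is accepted.

For $t\le n/2$, the claim gives $\delta_t\ge\frac12(n-t)(24/25)^2>n/8$. Also, $\delta_0\le2n$.

(b) While $x_2\ge1/K$, we have $0\le g_2\le h_2/3$, so $x_2^+\ge\frac49x_2$. The stated accuracy requires $x_2\le2/K$, and therefore $(4/9)^t\le2/K$. ∎

**Proof of Theorem 3.** For large $K$, we have $1\le\delta_0\le3/2$. We may take $R=5$ and $\chi=2$, and both $T_0$ and $\omega$ are bounded. The BW statement follows from Theorem 2.

For the AI statement, we show that the radius enters a cycle of length three in which little progress is made. Let $h=K^{-1/6}$ and write the radius as $\Delta=\sqrt2\,hd$. Choose $\Delta_0\in(1/4,1]$ so that $d=\frac54\cdot4^j$ for an integer $j\ge0$. All constants in $O(\cdot)$ below are absolute.

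Use the Cholesky factor $F$ of $X$, and write
$$F=\begin{pmatrix}u&0\\v&y\end{pmatrix},\quad Z=\begin{pmatrix}z_1&w\\w&z_2\end{pmatrix},\quad\Gamma=F^\top(X-X^*)F,\quad M=F^\top F,\quad Q=e^Z-I.$$
Then
$$-p=\langle\Gamma,Z+\tfrac12Z^2\rangle+\tfrac12\mathrm{tr}(MZMZ),\qquad f(X^+)-f(X)=\langle\Gamma,Q\rangle+\tfrac12\mathrm{tr}(MQMQ).\tag{11}$$
Every exact step satisfies, for some $\nu\ge0$,
$$\Gamma+\tfrac12(\Gamma Z+Z\Gamma)+MZM+\nu Z=0.\tag{12}$$

*Step 1: the initial trials are rejected.* At $X_0$, we have $M=\mathrm{diag}(1,h^6)$, $\Gamma_{11}=0$, $\Gamma_{12}=-ch^3$ and $\Gamma_{22}=O(h^6)$. Suppose $d\ge5$ and $\Delta\le1$. Equation (12) reads
$$(1+\nu)z_1=ch^3w,\qquad\nu w=ch^3\big(1+z_2/2+O(h^3)\big),\qquad\nu z_2=ch^3\big(w+O(h^3)\big).$$
Since $|z_2|\le1$, we get $\nu>0$, $w>0$ and $0<z_1\le h^3w$. The last two equations give
$$z_2\big(1+z_2/2+O(h^3)\big)=w\big(w+O(h^3)\big).$$
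As $w\le1/\sqrt2$, this implies $-O(h^3)w\le z_2\le(1/\sqrt2+O(h^3))w$. Hence $\Delta^2=\|Z\|_F^2\le3w^2$ for small $h$. It follows that $w\ge4h$ and $\|Z\|_2\le2w$.

The inequality $e^x\ge1+x+x^2/3$ on $[-1,1]$ gives $Q_{11}\ge w^2/3$. The entry $Q_{12}$ equals $w$ times the divided difference of the exponential at the eigenvalues of $Z$, so $|Q_{12}|\le we^{2w}$. The function $w^3e^{-2w}$ increases on $[0,1]$, so it is at least $64h^3e^{-8h}\ge54h^3$. By (11),
$$f(X^+)-f(X_0)\ge\frac{w^4}{18}-2h^3we^{2w}-O(h^6)\ge4h^4-O(h^6)>0.$$
The method therefore stays at $X_0$ and divides $d$ by four until $d=5/4$.

*Step 2: one iteration at small radius.* Let $\theta$ be a sufficiently small absolute constant, and take $K$ large enough that $h\le\theta$. Put $\gamma=(X_{11}-1)/h^2$. Suppose that, for some row $(\bar\gamma,d)$ of Table 2,
$$|\gamma-\bar\gamma|\le10^{-3},\qquad|X_{12}|\le\theta h^2,\qquad|\log(h^{-6}\det X)|\le\theta.\tag{13}$$
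This holds at the end of Step 1, with the row $(0,5/4)$.

**Table 2.** The cycle under the AI geometry. The middle column is the quotient of the leading terms in (15) at $\gamma=\bar\gamma$, rounded to two decimals.

| $(\bar\gamma,d)$ | Ratio | Next row |
|---|---|---|
| $(0,\,5/4)$ | $0.88$ | $(25/32,\,5/2)$ |
| $(25/128,\,5/4)$ | $0.94$ | $(25/32,\,5/2)$ |
| $(25/32,\,5/2)$ | $0.15$ | $(25/32,\,5/8)$ if rejected, $(25/8,\,5/8)$ if accepted |
| $(25/32,\,5/8)$ | $1.10$ | $(25/128,\,5/4)$ |
| $(25/8,\,5/8)$ | $1.11$ | $(25/128,\,5/4)$ |

By (13), $u=1+O(h^2)$, $v=O(\theta h^2)$ and $y=h^3(1+O(\theta))$. Consequently,
$$\Gamma_{11}=h^2(\gamma+O(\theta)),\qquad\Gamma_{12}=-h^3(1+O(\theta)),\qquad\Gamma_{22}=O(h^6),$$
$$M_{11}=1+O(h^2),\qquad M_{12}=O(h^5),\qquad M_{22}=O(h^6).$$
Since $\|Z\|_F=O(h)$, equation (12) becomes
$$(1+\nu)z_1=-h^2(\gamma+O(\theta)),\quad\big(\nu+\tfrac12h^2\gamma\big)w=h^3(1+O(\theta)),\quad\nu z_2=O(h^4).\tag{14}$$
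We have $|w|\le hd$, so $|\nu+h^2\gamma/2|\ge h^2(1-O(\theta))/d$. In every row, $\gamma\ge-10^{-3}$, $d\le5/2$ and $\gamma d\le1.96$. It follows that $\nu+h^2\gamma/2>0$, $w>0$ and $\nu\ge h^2/200$.

The step is thus on the boundary, and (14) gives $z_1,z_2=O(h^2)$. Therefore $w=hd(1+O(h^2))$. Using (14) again gives $\nu=O(h^2)$ and $z_1=-h^2(\gamma+O(\theta))$. Expanding the exponential,
$$Q_{11}=h^2\big(d^2/2-\gamma+O(\theta)\big),\qquad Q_{12}=hd(1+O(h)),\qquad Q_{22}=O(h^2).$$
Substitution in (11) gives the ratio of actual to predicted decrease:
$$\rho=\frac{\gamma^2/2+2d-d^4/8+O(\theta)}{\gamma^2/2+2d-\gamma d^2/2+O(\theta)}.\tag{15}$$
From $X^+=F(I+Q)F^\top$ and $\det X^+=e^{z_1+z_2}\det X$, we also get
$$X^+_{11}=1+h^2\big(d^2/2+O(\theta)\big),\quad X^+_{12}=X_{12}+O(h^4),\quad\log\det X^+=\log\det X+O(h^2).\tag{16}$$

*Step 3: induction.* For small $\theta$, the ratio (15) is within $0.02$ of its entry in Table 2. Since the step is on the boundary, the radius is divided by four in the third row and doubled in the others.

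If the step is accepted, (16) puts the new $\gamma$ within $O(\theta)\le10^{-3}$ of $d^2/2$. If it is rejected, $\gamma$ is unchanged. So the first condition in (13) holds for the next row of the table, and errors in $\gamma$ do not accumulate.

The quantities $X_{12}$ and $\log(h^{-6}\det X)$ start at zero. By (16), they change by $O(h^4)$ and $O(h^2)$ per iteration, respectively. All of (13) therefore persists for $c_0h^{-2}=c_0K^{1/3}$ iterations, where $c_0>0$ is absolute. Throughout this time, $X_t=\mathrm{diag}(1,0)+O(h^2)$, and so $f(X_t)=3/2+O(h^2)\ge1$. ∎
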